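\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\bdr}{bdr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Representation of convex Hamilton-Jacobi-Bellman equations\\ with few controls: a critical H\"older exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
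\maketitle

\begin{abstract}
We determine how small the control set can be in a representation of a convex Hamiltonian on $\R^n$ which is measurable in time, Lipschitz in the state, and whose Fenchel transform has bounded graph. Suppose that the Hamiltonian depends on $k\le n$ state variables, and that dynamics and Lagrangian have to be $\alpha$-H\"older in the state, $1/2\le\alpha\le1$, with a fixed large constant. The worst-case number of controls needed for accuracy $\eps$ is then of order $\eps^{-\min\{\alpha n,\,(n+k)/2\}}$, except that for $k<n$ our bounds differ by a power of $\log(1/\eps)$ at $\alpha_*=(n+k)/2n$. So weakening Lipschitz continuity saves only a constant factor as long as $\alpha>\alpha_*$. The lower bound comes from a family of Cantor sets whose digits encode the state. Up to logarithms, we obtain the answer for a class of moduli of continuity between $r$ and $\sqrt r$. We also show that an exact Lipschitz representation exists with $n$, rather than $n+1$, control parameters, and in general not with fewer. Finally, for time-integrable data without state constraints, $N^{-1/n}$ is the optimal rate at which Lipschitz subsystems with $N$ controls approximate the weak solution vanishing at infinity. One explicit Hamiltonian gives the lower bound for all $N$.
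\end{abstract}

\section{Introduction}

Consider the infinite horizon Hamilton-Jacobi-Bellman (HJB) problem
\begin{equation}\label{HJB}
-V_t+H(t,x,-D_xV)=0\quad\text{on }(0,+\infty)\times\Omega,\qquad \lim_{t\to+\infty}\ \sup_{x\in\dom V(t,\cdot)}|V(t,x)|=0,
\end{equation}
where $\Omega\subset\R^n$ is closed and $H$ is measurable in $t$ and convex in its last variable. Control theory applies to \eqref{HJB} once $H$ is written as
\begin{equation}\label{rep}
H(t,x,p)=\sup_{u\in U}\{\ps{p}{f(t,x,u)}-\ell(t,x,u)\}
\end{equation}
with $f$ and $\ell$ regular in the state. Ishii \cite{ishii} obtained H\"older continuous representations. Lipschitz ones were studied by Rampazzo \cite{rampazzo}, Frankowska and Sedrakyan \cite{FS}, and Misztela \cite{misztela}. Basco \cite{basco} brought this approach to \eqref{HJB}, taking for $U$ the unit ball of $\R^{n+1}$, in order to identify weak solutions with a value function by means of \cite{BF}. Misztela and Plaskacz \cite{MP} recently showed that the scaling of the controls in such a construction has to be chosen with care, and obtained stable representations with the same control set.

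These results leave open how large $U$ must be, and how its size depends on the regularity asked of $(f,\ell)$. We measure the size by the number of controls needed for \eqref{rep} to hold up to an error $\eps$. This is also the quantity that matters when the control set is discretized (cfr. \cite{RF}). If $H$ does not depend on the state, the problem is that of approximating a convex body of $\R^{n+1}$ by a polytope, and the answer is $\eps^{-n/2}$, by the theorems of Dudley \cite{dudley} and of Bronshtein and Ivanov \cite{BI}. Their constructions use the metric projection, which is only $1/2$-H\"older with respect to the body. At the other end, an $\eps$-net in the control set of \cite{misztela,basco,MP} gives about $\eps^{-(n+1)}$ Lipschitz controls. Polytopal approximations that change little with the data were studied in \cite{APY}, where the change is the number of vertices replaced and not the distance they travel.

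Our main result describes the passage from H\"older to Lipschitz regularity. We assume that $H$ is Lipschitz in the state, that its Fenchel transform has bounded graph, and that it depends on $k\le n$ state variables. If $(f,\ell)$ has to be $\alpha$-H\"older in the state, with a fixed and sufficiently large constant, then the worst-case number of controls is of order
\begin{equation}\label{law}
\begin{cases}
\eps^{-\alpha n}&\text{if }\ \frac12\le\alpha<\alpha_*,\\[2pt]
\eps^{-(n+k)/2}&\text{if }\ \alpha_*<\alpha\le1,
\end{cases}
\qquad\text{where}\quad\alpha_*:=\frac{n+k}{2n}.
\end{equation}
At $\alpha=\alpha_*$ the common value is the right order if $k=n$, and it is right up to a power of $\log(1/\eps)$ if $k<n$. For instance, when $k=1$, every exponent $\alpha>\frac12+\frac1{2n}$ already forces as many controls, in order of magnitude, as Lipschitz continuity does. Theorem \ref{main} treats more general moduli as well.

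The main step is the lower bound for $k<n$. We construct a Lagrangian whose vertices form, at each state of a finite set, a finite stage of a Cantor set of velocities. The digits of any vertex determine the state, and a H\"older vector field cannot pass close to two different vertices. A symmetry of the digits keeps the Lagrangian Lipschitz in the state. Transferring digits between Cantor sets is an idea that goes back to Whitney's example \cite{whitney}. The upper bound uses the reciprocal relation between the volumes of caps and of dual Macbeath regions, due to Arya, da Fonseca and Mount \cite{AFM} (see also \cite{AAFM}), together with random sampling of caps (cfr. \cite{NNR}). We prove the version of it that we need.

We then turn to solutions. A single solution uses only one covector at each point, so one may hope to recover it with far fewer controls than the Hamiltonian. For Lipschitz subsystems of $H$ this fails. We exhibit a Hamiltonian, the maximum of $n+2$ affine functions of $p$, for which the solution of \eqref{HJB} is zero, while $N$ controls taken from any Lipschitz representation leave an error of order at least $N^{-1/n}$. This rate is attained when the data are integrable in time and $\Omega=\R^n$.

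Section 2 collects two facts of convex analysis. Section 3 contains the upper bounds for set-valued maps. In Section 4 we state the main theorem and construct the examples. Section 5 deals with the solutions of \eqref{HJB}.

\medskip
\noindent\textsc{Notations:} $B(x,r)$ is the closed Euclidean ball, and $\B$ (or $\B^n$) the closed unit ball. We write $\co$ and $\bdr$ for the convex hull and the boundary, $d_H$ for the Hausdorff distance, and $\mu$ for the Lebesgue measure. $\mathscr K$ is the family of non-empty compact convex subsets of $\R^{n+1}$, endowed with $d_H$, and $\mathscr K_1:=\{K\in\mathscr K\mid K\subset\B\}$. Throughout, $1\le k\le n$, and $C$ denotes positive constants that depend only on $n$ and may change from line to line.

\section{Preliminaries on convex analysis}

For a convex function $g$ we denote by $g^*$ its Fenchel transform and by $\partial g$ its subdifferential. Recall that $g(v)+g^*(p)\ge\ps pv$, with equality exactly when $p\in\partial g(v)$. The following retraction is the one used in \cite[Section 3]{basco}.

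\begin{lemma}[{\cite[Chapter 9]{AF}}]\label{retraction}
For $u\in\R^{n+1}$ and $K\in\mathscr K$, let $R(u,K)$ be the Steiner point of $K\cap B(u,2\dist(u,K))$.

Then $R(u,K)\in K$, $R(u,K)=u$ whenever $u\in K$, and
\[
|R(u,K)-R(u',K')|\le5(n+1)\big(|u-u'|+d_H(K,K')\big).
\]
\end{lemma}

Given $\lambda>0$ and a convex function $g:\R^n\to\R$, let $\pi_g(z)$ be Moreau's proximal point, i.e., the minimizer of $v\mapsto g(v)+|v-z|^2/2\lambda$.

\begin{lemma}\label{prox}
Let $g,\tilde g:\R^n\to\R$ be convex. Then:
\begin{enumerate}
\item $v=\pi_g(z)$ if and only if $(z-v)/\lambda\in\partial g(v)$;
\item $|\pi_g(z)-\pi_{\tilde g}(\tilde z)|\le|z-\tilde z|+(2\lambda\|g-\tilde g\|_\infty)^{1/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement (i) and the fact that $\pi_g$ is $1$-Lipschitz are classical \cite{moreau}. Put $v=\pi_g(z)$ and $\tilde v=\pi_{\tilde g}(z)$. By strong convexity, each of the two minimized functions exceeds its minimum by at least $|v-\tilde v|^2/2\lambda$ at the minimizer of the other. Adding these inequalities gives $|v-\tilde v|^2/\lambda\le2\|g-\tilde g\|_\infty$.
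\end{proof}

\begin{definition}
An \emph{admissible modulus} is a function $\omega:\R^+\to[0,1]$ with $\omega(0)=0$ and $\omega=1$ on $[1,+\infty)$, such that $\omega(r)/r$ is non-increasing and $\omega(r)/\sqrt r$ is non-decreasing on $(0,1]$. For $0<\eps\le1$ we put
\[
\Phi_\omega(\eps):=\min_{\eps\le s\le1}\ \omega(s)^{-n}\Big(\frac s\eps\Big)^{(n+k)/2}.
\]
A map $\phi$ \emph{has modulus} $\Lambda\omega$ if $|\phi(x)-\phi(y)|\le\Lambda\omega(|x-y|)$ for all $x,y$.
\end{definition}

An admissible modulus is continuous, non-decreasing and subadditive. It satisfies $\min\{r,1\}\le\omega(r)\le\sqrt r$, and $\omega(ar)\le a\omega(r)$ for $a\ge1$. If $k=n$, then $\Phi_\omega(\eps)=\omega(\eps)^{-n}$. For $\omega_\alpha(r):=\min\{r^\alpha,1\}$, with $1/2\le\alpha\le1$, we have
\[
\Phi_{\omega_\alpha}(\eps)=\eps^{-\min\{\alpha n,\,(n+k)/2\}}.
\]

\section{Finite parametrization of set-valued maps}

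The aim of this section is the following result.

\begin{theorem}\label{param}
\begin{enumerate}
\item There is a $C$-Lipschitz map $\Psi:\B^n\times\mathscr K_1\to\R^{n+1}$ such that $\bdr K\subset\Psi(\B^n,K)\subset K$ for all $K\in\mathscr K_1$.
\item Let $Q:\R^k\to\mathscr K_1$ be $1$-Lipschitz, $\omega$ an admissible modulus, and $0<\eps\le1$. Then $Q$ has selections $\phi_1,\dots,\phi_N$ with modulus $C\omega$ such that $N\le C\Phi_\omega(\eps)$ and
\[
Q(x)\subset\co\{\phi_1(x),\dots,\phi_N(x)\}+\eps\B\qquad\forall x\in\R^k.
\]
\end{enumerate}
\end{theorem}

We need three intermediate results. By compactness of the sphere, we can fix a finite set $\mathscr O$ of orthogonal maps of $\R^{n+1}$ such that every unit vector has the form
\begin{equation}\label{charts}
t\,O(p,-1)\qquad\text{with }O\in\mathscr O,\quad 0<t\le1,\quad|p|\le1/2.
\end{equation}
For $K\in\mathscr K_1$ and $p,v\in\R^n$ define
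\begin{align*}
h_K(p)&:=\max_{(w,\eta)\in K}\{\ps pw-\eta\},& g_K(v)&:=\min_{(w,\eta)\in K}\{\eta+|v-w|\},\\
G_K(p,v)&:=h_K(p)+g_K(v)-\ps pv,&\Gamma(v,K)&:=R\big((v,g_K(v)),K\big)\in K.
\end{align*}
The functions $h_K$ and $g_K$ are convex and $1$-Lipschitz. Exchanging two suprema, we see that $g_K^*=h_K$ on $\B$ and $g_K^*=+\infty$ elsewhere. In particular $G_K\ge0$ on $\B\times\R^n$. Moreover, $g_K(v)$ and, for $p\in\B$, $h_K(p)$ are $2$-Lipschitz functions of $K$. Hence $\Gamma$ is $C$-Lipschitz.

\begin{lemma}\label{chart}
Let $K\in\mathscr K_1$ and $|p|\le1/2$. Then:
\begin{enumerate}
\item if $h_K(p)$ is attained at $(w,\eta)\in K$, then $G_K(p,w)=0$ and $\Gamma(w,K)=(w,\eta)$;
\item for all $v\in\R^n$, $\ |v|\le1+2G_K(p,v)$ and $\ h_K(p)-\ps{(p,-1)}{\Gamma(v,K)}\le C\,G_K(p,v)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (i), $\eta=\ps pw-h_K(p)\le g_K(w)\le\eta$, and both claims follow. For (ii), let $g_K(v)$ be attained at $(w,\eta)\in K$. Then
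\[
G_K(p,v)\ge\big[h_K(p)-\ps pw+\eta\big]+\tfrac12|v-w|,
\]
and the bracket is non-negative. So the bracket is at most $G_K(p,v)$, and $|v-w|\le2G_K(p,v)$. It remains to note that, by Lemma \ref{retraction},
\[
|\Gamma(v,K)-(w,\eta)|\le C|(v,g_K(v))-(w,\eta)|\le C|v-w|.\qedhere
\]
\end{proof}

The next lemma shows that $m$ convex sets can share their nodes at the price of a factor $\sqrt m$.

\begin{lemma}\label{nodes}
Let $K_1,\dots,K_m\in\mathscr K_1$ and $0<\delta\le1$.

Then there is a set $A\subset\R^n$ with at most $C\sqrt m\,\delta^{-n/2}$ points such that $\min_{a\in A}G_{K_j}(p,a)\le7\delta$ for all $j$ and all $|p|\le1/2$.
\end{lemma}
\begin{proof}
In the first two steps we fix one set $K$ and drop it from the notation. For $|p|\le1/2$ put
\begin{align*}
S(p)&:=\{v\mid G(p,v)\le\delta\},\\
M(p)&:=\{w\mid p\pm w\in\B,\ h(p+w)+h(p-w)-2h(p)\le\delta\}.
\end{align*}
By Lemma \ref{chart}, $S(p)$ is a compact convex subset of $B(0,3)$, and it has in its interior a point $v_0$ with $G(p,v_0)=0$. The set $M(p)$ is compact, convex and symmetric, and it contains $B(0,\delta/2)$.

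\textsc{Step 1}: We show that $\mu(S(p))\,\mu(M(p))\ge\delta^n/C$. Choose $v_1,\dots,v_n\in S(p)$ maximizing $d:=|\det(v_1-v_0,\dots,v_n-v_0)|$. Then $\mu(S(p))\ge d/n!>0$. By Cramer's rule, every $v\in S(p)$ is of the form $v_0+\sum t_i(v_i-v_0)$ with $|t_i|\le1$.

Let $w$ satisfy $|\ps w{v_i-v_0}|\le\delta/2n$ for all $i$. Then $|\ps w{v-v_0}|\le\delta/2$ on $S(p)$. If $v\notin S(p)$, then $v_0+\delta(v-v_0)/G(p,v)\in S(p)$ by convexity. So $|\ps w{v-v_0}|\le G(p,v)+\delta/2$ for all $v\in\R^n$, and
\[
g^*(p\pm w)=\sup_v\{h(p)-G(p,v)\pm\ps wv\}\le h(p)\pm\ps w{v_0}+\delta/2.
\]
Therefore $w\in M(p)$. These vectors $w$ fill a parallelepiped of volume $(\delta/n)^n/d$, which proves the claim.

\textsc{Step 2}: Let $w\in M(p)$ and $v\in\R^n$. Then
\begin{equation}\label{harnack}
G(p\pm w,v)\le2G(p,v)+\delta,\qquad G(p,v)\le2G(p+w/2,v)+\delta.
\end{equation}
Indeed, the two numbers $G(p\pm w,v)$ are non-negative and their sum is at most $2G(p,v)+\delta$. The second inequality follows from the first and from $G(p,v)\le\frac23G(p+w/2,v)+\frac13G(p-w,v)$.

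Take a maximal family of points $p_l\in B(0,1/2)$ for which the sets $p_l+\frac12M(p_l)\subset\B$ are disjoint. It is finite and, by Step 1,
\begin{equation}\label{sumcaps}
\sum_l\frac1{\mu(S(p_l))}\le C\delta^{-n}.
\end{equation}
If $|p|\le1/2$, then $p+\frac12M(p)$ meets some $p_l+\frac12M(p_l)$, say at $q$. By \eqref{harnack}, every $v\in S(p_l)$ satisfies $G(q,v)\le3\delta$, and so $G(p,v)\le7\delta$.

\textsc{Step 3}: It now suffices that $A$ meet all the sets $S(p_l)$ associated with $K_1,\dots,K_m$. Draw $N$ independent uniform points in $B(0,3)$. A subset of relative volume $a$ is missed with probability $(1-a)^N\le1/(Na)$. By \eqref{sumcaps}, there is an outcome in which at most $Cm\delta^{-n}/N$ of our sets are missed. Add one point from each of them, and take $N=\lceil\sqrt m\,\delta^{-n/2}\rceil$.
\end{proof}

\begin{proposition}\label{unit}
Let $K:[-\frac12,\frac12]^k\to\mathscr K_1$ be $1$-Lipschitz and $0<\delta\le1$.

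Then $K$ has at most $C\delta^{-(n+k)/2}$ selections $\psi_i$, all $C$-Lipschitz, such that $K(y)\subset\co\{\psi_i(y)\}_i+C\delta\B$ for every $y$.
\end{proposition}
\begin{proof}
Apply Lemma \ref{nodes} to the values of $K$ on a $\delta$-net of the cube, so that $m\le C\delta^{-k}$. Then $\min_{a\in A}G_{K(y)}(p,a)\le11\delta$ for all $y$ and all $|p|\le1/2$. By Lemma \ref{chart}-(ii), the selections $y\mapsto\Gamma(a,K(y))$, $a\in A$, reproduce the support function of $K(y)$ in the directions $(p,-1)$ up to $C\delta$. Do the same for $O^{-1}K$, for each $O\in\mathscr O$, and compose the resulting selections with $O$. By \eqref{charts}, all directions are covered.
\end{proof}

\begin{proof}[Proof of Theorem \ref{param}]
Choose disjoint balls $B(u_O,2r_0)\subset\B^n$, $O\in\mathscr O$, and Lipschitz functions $\chi_O$ with values in $[0,1]$, equal to $1$ on $B(u_O,r_0)$ and to $0$ outside $B(u_O,2r_0)$. The map
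\[
\Psi(u,K):=R\Big(\sum_{O\in\mathscr O}\chi_O(u)\,O\,\Gamma\big((u-u_O)/r_0,\,O^{-1}K\big),\,K\Big)
\]
is $C$-Lipschitz and takes its values in $K$. A point $y\in\bdr K$ has an outer normal of the form \eqref{charts}. Writing $O^{-1}y=(w,\eta)$, we get $y=\Psi(u_O+r_0w,K)$ from Lemma \ref{chart}-(i). This proves (i).

We turn to (ii). Let $s$ realize the minimum in $\Phi_\omega(\eps)$, and put
\[
\tau:=\omega(s),\qquad\lambda:=\tau^2/s\le1.
\]
Write $g_x$, $G_x$, $\pi_x$ for $g_{Q(x)}$, $G_{Q(x)}$, $\pi_{g_x}$, and let $0<\delta\le1$. We construct at most $C\tau^{-n}\delta^{-(n+k)/2}$ maps $v_j:\R^k\to\R^n$ with modulus $C\omega$ such that
\begin{equation}\label{goal}
\min_jG_x(p,v_j(x))\le Cs\delta\qquad\forall x\in\R^k,\ \forall\,|p|\le1/2.
\end{equation}
This is enough. Indeed, the selections $x\mapsto\Gamma(v_j(x),Q(x))$ are bounded by $1$, so they have modulus $C\omega$. Lemma \ref{chart}-(ii) and \eqref{charts} then give, as in the previous proof, an approximation of $Q$ within $Cs\delta$. It remains to take for $\delta$ a small multiple of $\eps/s$.

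\textsc{Step 1}: Tile $\R^k$ by the closed cubes $T$ of a grid of side $s$, with centers $x_T$. Let $Z$ be a $\tau$-net of $B(0,2)\subset\R^n$ with at most $C\tau^{-n}$ points. Given $T$ and $z\in Z$, put $\bar v:=\pi_{x_T}(z)$ and $\bar p:=(z-\bar v)/\lambda\in\partial g_{x_T}(\bar v)$. Notice that $|\bar p|\le1$ and $|\bar v|\le3$. For $y\in[-\frac12,\frac12]^k$ define
\[
\tilde g_y(w):=s^{-1}\big[g_{x_T+sy}(\bar v+\tau w)-g_{x_T}(\bar v)-\tau\ps{\bar p}w\big].
\]
We have $\tilde g_0\ge0=\tilde g_0(0)$ and $|\tilde g_y-\tilde g_{y'}|\le2|y-y'|$. Hence $\tilde g_y\ge-\sqrt k$ and $\tilde g_y(0)\le\sqrt k$. For a constant $\rho=\rho(n)\ge1+\sqrt k$, to be fixed in Step 2, let
\[
K(y):=\{(w,\eta)\mid|w|\le\rho,\ \tilde g_y(w)\le\eta\le\rho\}\in\mathscr K.
\]
This map is bounded by $C$. It is also $C$-Lipschitz: if $(w,\eta)\in K(y)$ and $e=2|y-y'|$, then
\[
\frac1{1+e}(w,\eta+e)+\frac e{1+e}(0,\sqrt k)\in K(y').
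\]
Proposition \ref{unit}, applied to $K/C$, gives $C$-Lipschitz selections $(w_i,\eta_i)$ of $K$ whose convex hull is within $C\delta$ of $K$. Repeating some of them, we may assume that their number, at most $C\delta^{-(n+k)/2}$, is the same for all $T$ and $z$. Put
\[
v_{T,z,i}(x):=\bar v+\tau w_i\big((x-x_T)/s\big),\qquad x\in T.
\]

\textsc{Step 2}: Let $x=x_T+sy\in T$ and $|p|\le1/2$. By Lemma \ref{chart}-(i) there is $v\in\B$ with $p\in\partial g_x(v)$, that is, $v=\pi_x(v+\lambda p)$. Pick $z\in Z$ with $|v+\lambda p-z|\le\tau$. Lemma \ref{prox} gives $|v-\bar v|\le\tau+C\sqrt{\lambda s}\le C\tau$, and therefore $\lambda|p-\bar p|\le C\tau$. So the vectors
\[
w:=(v-\bar v)/\tau,\qquad q:=\tau(p-\bar p)/s\in\partial\tilde g_y(w)
\]
are bounded by $C$, and $\tilde g_y(w)\le\tilde g_y(0)+\ps qw\le C$. These constants do not involve $\rho$, which we now fix so large that $(w,\tilde g_y(w))\in K(y)$. Then, for some $i$,
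\[
\ps q{w_i(y)}-\tilde g_y(w_i(y))\ge\ps q{w_i(y)}-\eta_i(y)\ge\ps qw-\tilde g_y(w)-C\delta.
\]
Consequently
\[
G_x(p,v_{T,z,i}(x))=s\big[\tilde g_y(w_i(y))-\tilde g_y(w)-\ps q{w_i(y)-w}\big]\le Cs\delta.
\]

\textsc{Step 3}: Divide the cubes into $2^k$ classes, according to the parities of their positions in the grid. Fix a class, a point $z$ and an index $i$. The maps $v_{T,z,i}$, with $T$ in this class, define a single map $v$, bounded by $C$, on the union of these cubes. Let $x\in T$, $x'\in T'$ and $r=|x-x'|$. If $T=T'$, then $r\le\sqrt k\,s$ and $|v(x)-v(x')|\le C\tau r/s\le C\omega(r)$. If $T\ne T'$, then $r\ge s$ and $|x_T-x_{T'}|\le Cr$, so Lemma \ref{prox} gives
\[
|v(x)-v(x')|\le C\tau+C\sqrt{\lambda r}\le C\omega(s)\sqrt{r/s}.
\]
This is at most $C\omega(r)$ when $r\le1$. For $r>1$ we use that $v$ is bounded. Thus $v$ is $C$-Lipschitz for the metric $\omega(|x-x'|)$. Extend each of its coordinates to $\R^k$ by McShane's formula. By Step 2, the maps so obtained satisfy \eqref{goal}.
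\end{proof}

\section{Representation of convex Hamiltonians with few controls}

Let $H:\R^+\times\R^k\times\R^n\to\R$ be measurable in $t$. Here $x\in\R^k$ collects the state variables on which $H$ depends. We denote by $D(t,x)$, $Ep(t,x)$ and $Gr(t,x)$ the domain, the epigraph and the graph of the Fenchel transform $H^*(t,x,\cdot)$. Given a measurable function $c:\R^+\to(0,+\infty)$, we consider the following conditions, for all $t,x,y,p$:
\begin{enumerate}[label=\textup{H.\arabic*.},leftmargin=4em]
\item $H(t,x,\cdot)$ is convex;
\item $|H(t,x,p)-H(t,y,p)|\le c(t)(1+|p|)|x-y|$;
\item $|v|\le c(t)$ and $|H^*(t,x,v)|\le c(t)$ for all $v\in D(t,x)$.
\end{enumerate}
A Hamiltonian satisfying H.2.1-5 of \cite{basco} satisfies H.1-3, for a.e.\ $t$, once it is composed with the projection of the state onto any given ball.

\begin{definition}
Let $\omega$ be an admissible modulus, $\Lambda\ge1$ and $\eps>0$. We denote by $N_\omega(\eps,\Lambda)$ the least $N\ge1$ with the following property. For all $H$ and $c$ satisfying H.1-3 there are maps $\phi_i=(f_i,\ell_i):\R^+\times\R^k\to\R^n\times\R$, $1\le i\le N$, measurable in $t$, such that $\phi_i(t,\cdot)$ has modulus $\Lambda c(t)\omega$ and
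\begin{equation}\label{approx}
\Big|H(t,x,p)-\max_{1\le i\le N}\{\ps p{f_i(t,x)}-\ell_i(t,x)\}\Big|\le\eps\,c(t)(1+|p|)\qquad\forall t,x,p.
\end{equation}
\end{definition}

Letting the $\phi_i$ depend on the other $n-k$ state variables would not change this number, since these variables can be frozen.

\begin{theorem}[Number of controls]\label{main}
There is $\Lambda_0=\Lambda_0(n)\ge1$ such that, for $\Lambda\ge\Lambda_0$ and $0<\eps\le1/2$:
\begin{enumerate}
\item for every admissible modulus $\omega$,
\[
c_0\,\frac{\Phi_\omega(\eps)}{(\log_2(1/\eps))^{2n}}\le N_\omega(\eps,\Lambda)\le C\,\Phi_\omega(\eps);
\]
\item if $k=n$, then $c_0\,\omega(\eps)^{-n}\le N_\omega(\eps,\Lambda)\le C\,\omega(\eps)^{-n}$ for every admissible modulus $\omega$;
\item if $k<n$ and $\alpha\in[1/2,1]\setminus\{\alpha_*\}$, then
\[
c_0\,\eps^{-\min\{\alpha n,\,(n+k)/2\}}\le N_{\omega_\alpha}(\eps,\Lambda)\le C\,\eps^{-\min\{\alpha n,\,(n+k)/2\}}.
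\]
\end{enumerate}
The constant $c_0>0$ depends only on $n$ and $\Lambda$, and in \textup{(iii)} also on $\alpha$.
\end{theorem}

We begin with the upper bound.

\begin{proposition}\label{upper}
Assume \textup{H.1-3}. Then:
\begin{enumerate}
\item there is $\phi=(f,\ell):\R^+\times\R^k\times\B^n\to\R^{n+1}$, measurable in $t$ and $Cc(t)$-Lipschitz in $(x,u)$, such that $Gr(t,x)\subset\phi(t,x,\B^n)\subset Ep(t,x)$. In particular, \eqref{rep} holds with $U=\B^n$, and $f(t,x,\B^n)=D(t,x)$;
\item for every admissible $\omega$ and $0<\eps\le1$ there are $N\le C\Phi_\omega(\eps)$ maps $\phi_i$, measurable in $t$ and with modulus $Cc(t)\omega$ in $x$, such that
\[
\phi_i(t,x)\in Ep(t,x)\cap2c(t)\B,\qquad Gr(t,x)\subset\co\{\phi_i(t,x)\}_i+\eps c(t)\B.
\]
In particular, \eqref{approx} holds.
\end{enumerate}
\end{proposition}
\begin{proof}
By H.1 and H.3, the set
\[
Q_t(x):=\frac1{2c(t)}\{(v,\eta)\in Ep(t,x)\mid\eta\le c(t)\}
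\]
belongs to $\mathscr K_1$, and $Gr(t,x)\subset2c(t)\bdr Q_t(x)$. It depends measurably on $t$ (cfr. \cite[Chapter 14]{RW}). Put $e=c(t)|x-y|$. The set $Ep(t,y)+e(\B\times[-1,1])$ is the epigraph of a proper lower semicontinuous convex function, whose Fenchel transform is $H(t,y,p)+e(1+|p|)\ge H(t,x,p)$. So this set contains $Ep(t,x)$. By H.3, replacing $\eta$ with $\min\{\eta,c(t)\}$ maps $Ep(t,y)$ into itself. Hence $Q_t$ is $1$-Lipschitz, and (i) holds with $\phi(t,x,u):=2c(t)\Psi(u,Q_t(x))$.

For (ii), apply Theorem \ref{param}-(ii) to $Q_t$ with accuracy $\eps/2$, and multiply the selections by $2c(t)$. Since $\Phi_\omega(\eps/2)\le2^n\Phi_\omega(\eps)$, we may use the same $N\le C\Phi_\omega(\eps)$ for all $t$. It remains to choose the selections measurably. Under pointwise convergence, the $1$-Lipschitz maps $\R^k\to\mathscr K_1$ form a compact metrizable space $\mathscr Q$. The $N$-tuples of maps $\R^k\to\B$ with modulus $C\omega$ form another one, $\mathscr F$. The pairs satisfying the conclusion of Theorem \ref{param}-(ii) form a closed subset of $\mathscr Q\times\mathscr F$ that projects onto $\mathscr Q$. By the Kuratowski--Ryll-Nardzewski theorem, it contains the graph of a Borel map. We compose this map with the measurable map $t\mapsto Q_t$.
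\end{proof}

The examples are autonomous. Let $\mathscr G$ be the class of functions $g:\R^k\times\B^n\to[0,1]$ that are continuous and convex in $v$ and $1$-Lipschitz in $x$. For $g\in\mathscr G$, the Hamiltonian
\[
H_g(x,p):=\max_{v\in\B}\{\ps pv-g(x,v)\}
\]
satisfies H.1-3 with $c\equiv1$. When \eqref{approx} is applied to $H_g$, we fix a time and omit it.

\begin{lemma}\label{test}
Assume that \eqref{approx} holds for $H_g$, and that $B(p,\rho)\subset\B\cap\partial g(x,\cdot)(a)$ for some $x\in\R^k$, $a\in\B$ and $\rho>0$.

Then $|f_i(x)-a|\le5\eps/\rho$ for some $i$.
\end{lemma}
\begin{proof}
Let $i$ attain the maximum in \eqref{approx} at $(x,p)$. On $B(p,\rho)$ the function $H_g(x,\cdot)$ is affine with gradient $a$. So, for $|w|\le\rho$,
\[
\ps w{f_i(x)}\le H_g(x,p+w)-H_g(x,p)+5\eps=\ps wa+5\eps.\qedhere
\]
\end{proof}

When $k=n$, one rapidly moving vertex is enough.

\begin{lemma}\label{onescale}
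If $k=n$, then $N_\omega(\eps,\Lambda)\ge(40\Lambda\omega(\eps))^{-n}$ for $0<\eps\le1$.
\end{lemma}
\begin{proof}
Let $\theta:=\eps/(2\Lambda\omega(\eps))\le1/2$ and $g(x,v):=|\theta v-\bar x|$, where $\bar x$ is the projection of $x$ onto $\theta\B$. Then $g\in\mathscr G$, and $\theta\B\subset\partial g(x,\cdot)(x/\theta)$ for $|x|\le\theta$. By Lemma \ref{test}, the $N$ sets $\{x\mid|\theta f_i(x)-x|\le5\eps\}$ cover $\theta\B$. If two points of one of them are at distance $r\ge\eps$, then $r\le10\eps+\theta\Lambda\omega(r)\le10\eps+r/2$. So these sets have diameter at most $20\eps$, and $N\ge(\theta/20\eps)^n$.
\end{proof}

For $k<n$ a single vertex sweeps only a $k$-dimensional set of velocities, and we use many scales instead. Fix integers $\nu\ge k+1$ and $J\ge1$. Let $e_1,\dots,e_J\in\{2\nu-1,2\nu,2\nu+1\}$ be such that the sums $E_j:=e_1+\dots+e_j$ satisfy $E_J=2\nu J$. For $0\le j\le J$ put
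\begin{equation}\label{scales}
b:=2^{(n+k)\nu},\qquad s_j:=2^{-nE_j},\qquad\tau_j:=b^{-j},\qquad\theta_j:=2^{kE_j}b^{-j}.
\end{equation}
These will be the scales of the state, of the velocity and of the covector at the $j$-th generation. Notice that $\tau_J\theta_J=s_J$ and $\tau_J=s_J^{\alpha_*}$. Finally, let
\[
\beta:=\sum_{j=1}^J\frac{\tau_j\theta_j}{s_j}=\sum_{j=1}^J2^{(n+k)(E_j-2\nu j)}.
\]

\begin{proposition}\label{cantor}
Let $k<n$. There is $\kappa=\kappa(n,k,\nu)\in(0,1)$ with the following property. Assume that, for some $0<\sigma\le1$,
\begin{equation}\label{conditions}
\eps\le\kappa\sigma s_J\qquad\text{and}\qquad\Lambda\sum_{j=1}^J\frac{\omega(\sigma\beta s_j)}{\tau_j}\le\kappa.
\end{equation}

Then $N_\omega(\eps,\Lambda)\ge b^{nJ}=\tau_J^{-n}=s_J^{-(n+k)/2}$.
\end{proposition}
\begin{proof}
The proof has five steps.

\textsc{Step 1} (expansions with prescribed gaps): For an integer $m\ge2$, let $\mathscr D(m)$ be the set of the $m$ digits $-\frac{m-1}2,-\frac{m-1}2+1,\dots,\frac{m-1}2$. Given bases $m_1,\dots,m_J$ and gaps $\gamma_1,\dots,\gamma_J>0$, define backwards
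\[
\Delta_{J+1}:=0,\qquad t_j:=\gamma_j+\Delta_{j+1},\qquad\Delta_j:=(m_j-1)t_j+\Delta_{j+1}.
\]
Then $\Delta_j=\sum_{l\ge j}(m_l-1)t_l$ and $\Delta_j\le m_j(\gamma_j+\Delta_{j+1})$. So, for digits $d_l\in\mathscr D(m_l)$,
\begin{equation}\label{tail}
\Big|\sum_{l\ge j}d_lt_l\Big|\le\frac{\Delta_j}2,\qquad\Delta_j\le\sum_{l\ge j}m_j\cdots m_l\,\gamma_l.
\end{equation}
If two strings of digits first differ at the place $i$, and $i<j\le J+1$, then
\begin{equation}\label{gap}
\Big|\sum_{l<j}(d_l-d_l')t_l\Big|\ge t_i-(\Delta_{i+1}-\Delta_j)=\gamma_i+\Delta_j.
\end{equation}

\textsc{Step 2} (the states): Let $B_j:=2^{ke_j}$. A \emph{label} is a string $\xi=(\xi_1,\dots,\xi_J)$ with $\xi_j\in\{1,\dots,B_j\}^n$. The latter set has $2^{kne_j}$ elements, so we may identify it with $\mathscr D(2^{ne_j})^k$. Apply Step 1 in each of the $k$ coordinates, with bases $2^{ne_j}=s_{j-1}/s_j$ and gaps $\sigma\tau_j\theta_j$. This assigns to each label a point $x(\xi):=\sum_jt_j\xi_j\in\R^k$. Here \eqref{tail} gives $\Delta_j\le\sigma\beta s_{j-1}$. With $A:=\sqrt k\,2^{n(2\nu+1)}$, we obtain
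\begin{align}
|x(\xi)-x(\xi')|&\le A\sigma\beta s_j&&\text{if $\xi$ and $\xi'$ agree before the place $j$,}\label{xclose}\\
|x(\xi)-x(\xi')|&\ge\sigma\tau_j\theta_j&&\text{if $\xi$ and $\xi'$ first differ at the place $j$.}\label{xfar}
\end{align}

\textsc{Step 3} (the velocities): Put $\sigma_0:=\sigma/b^2$. From now on $t_j$ and $\Delta_j$ refer to a second application of Step 1, with all bases equal to $b$ and with the gaps
\[
\gamma_j:=2\Big(\frac{10\eps}{\sigma_0\theta_J}+\Lambda A\,\omega(\sigma\beta s_j)\Big).
\]
Since $\sum_j1/\tau_j\le2/\tau_J$ and $\tau_J\theta_J=s_J$, \eqref{conditions} gives $\sum_j\gamma_j/\tau_j\le(40b^2+2A)\kappa$. We choose $\kappa$ so that the right-hand side equals $1/n$. Then, by \eqref{tail},
\begin{equation}\label{Delta}
\Delta_j\le\tau_{j-1}/n.
\end{equation}
A \emph{word} is a string $w=(w_1,\dots,w_J)$ with $w_j\in\mathscr D(b)^n$. There are $b^{nJ}$ words. Put $a(w):=\sum_jt_jw_j\in B(0,1/2)$. By \eqref{gap},
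\begin{equation}\label{vfar}
|a(w)-a(w')|\ge\gamma_j\qquad\text{if $w$ and $w'$ first differ at the place $j$.}
\end{equation}

The number $b/B_j$ is a power of $2$ with exponent at least $(n-k)\nu-k\ge1$, and $0\notin\mathscr D(b)$. So, for each $j$, we can split $\mathscr D(b)$ into $B_j$ classes of $b/B_j$ digits, each class being \emph{symmetric about the origin}. Number the classes from $1$ to $B_j$. Replacing every digit of a word $w$ by the number of its class, we get a label $\xi(w)$. If two words agree before the place $j$, so do their labels.

\textsc{Step 4} (the Lagrangian): For a label $\xi$, let $\mathbb E_\xi$ be the average over the words $w$ with $\xi(w)=\xi$. Under this law all digits are independent, and each is uniform in its class. Define
\[
g_\xi(v):=\sigma_0\sum_{i=1}^n\mathbb E_\xi|v_i-a_i(w)|.
\]
This function is convex and $1$-Lipschitz, and $0\le g_\xi\le2n\sigma_0\le1$ on $\B$. We claim that
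\begin{equation}\label{glip}
|g_\xi(v)-g_{\xi'}(v)|\le|x(\xi)-x(\xi')|\qquad\forall v.
\end{equation}
Let $\xi$ and $\xi'$ first differ at the place $j$. Fix a coordinate $i$ and write $a_i(w)=Y+Z$, where $Y$ is the contribution of the places before $j$. The law of $Y$ is the same for the two labels. Each value of $Y$ has probability $\prod_{l<j}(B_l/b)=\theta_{j-1}$ and, by \eqref{gap}, distinct values are more than $\Delta_j$ apart. For either label, $Z$ is independent of $Y$ and $|Z|\le\Delta_j/2$. Moreover $Z$ has mean zero, because the classes are symmetric.

Hence, for $r\in\R$, the number $\mathbb E_\xi|r-Z|-|r|$ lies in $[0,\Delta_j/2]$, and it vanishes when $|r|\ge\Delta_j/2$. At most one value of $Y$ satisfies $|v_i-Y|<\Delta_j/2$. Therefore
\[
0\le\mathbb E_\xi|v_i-Y-Z|-\mathbb E|v_i-Y|\le\theta_{j-1}\Delta_j/2,
\]
and the same holds for $\xi'$. Summing over $i$ and using \eqref{Delta}, we get
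\[
|g_\xi(v)-g_{\xi'}(v)|\le\sigma_0\theta_{j-1}\tau_{j-1}\le\sigma_0b^2\theta_j\tau_j=\sigma\theta_j\tau_j.
\]
Now \eqref{glip} follows from \eqref{xfar}. Consequently, the function
\[
g(x,v):=\max\Big\{0,\ \max_\xi\big(g_\xi(v)-|x-x(\xi)|\big)\Big\}
\]
belongs to $\mathscr G$ and satisfies $g(x(\xi),\cdot)=g_\xi$ on $\B$ for every label $\xi$.

\textsc{Step 5} (every word needs its own control): Suppose that \eqref{approx} holds for $H_g$, with maps $f_1,\dots,f_N$ of modulus $\Lambda\omega$. Let $w$ be a word and $\xi=\xi(w)$. Each coordinate of $a(w)$ is an atom of mass $\theta_J$ for the law defining $g_\xi$. So $\partial g_\xi(a(w))\subset\B$ is a cube of side $2\sigma_0\theta_J$. By Lemma \ref{test}, there is an index $i(w)$ with
\[
\big|f_{i(w)}(x(\xi(w)))-a(w)\big|\le\frac{5\eps}{\sigma_0\theta_J}.
\]
Assume that $i(w)=i(w')$ for two words that first differ at the place $j$. Their labels agree before that place. So \eqref{vfar} and \eqref{xclose} give
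\[
\gamma_j\le|a(w)-a(w')|\le\frac{10\eps}{\sigma_0\theta_J}+\Lambda\omega(A\sigma\beta s_j)\le\frac{\gamma_j}2,
\]
which is absurd. Thus $w\mapsto i(w)$ is injective, and $N\ge b^{nJ}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
All the upper bounds follow from Proposition \ref{upper}-(ii), which also fixes $\Lambda_0$. For $k=n$ the lower bounds follow from Lemma \ref{onescale}. So let $k<n$. In each case below we choose an integer $J$ and prove that $N_\omega(\eps,\Lambda)\ge b^{nJ}$. This is trivial if $J\le0$, so we check \eqref{conditions} only for $J\ge1$.

We first prove (i). Take $\nu=k+1$ and $e_j=2\nu$ for all $j$. Then $\beta=J$ and $\tau_j=s_j^{\alpha_*}$. Put
\[
L:=\log_2\frac1\eps\ge1,\qquad W:=\max_{\eps\le s\le1}\frac{\omega(s)}{s^{\alpha_*}}\ge1,\qquad\sigma:=\frac1L\Big(\frac\kappa{\Lambda LW}\Big)^{1/\alpha_*},
\]
and notice that $\Phi_\omega(\eps)=(W\eps^{\alpha_*})^{-n}$. Let $J$ be the largest integer with $\eps\le\kappa\sigma2^{-2n\nu J}$. Then $J\le L$ and $\sigma Js_j\in[\eps,1]$. Hence $\omega(\sigma Js_j)/\tau_j\le W(\sigma L)^{\alpha_*}=\kappa/(\Lambda L)$, and \eqref{conditions} holds. By the maximality of $J$,
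\[
b^{nJ}\ge\frac1C\Big(\frac\sigma\eps\Big)^{\alpha_*n}\ge c_0\,\Phi_\omega(\eps)\,L^{-(1+\alpha_*)n}\ge c_0\,\Phi_\omega(\eps)\,L^{-2n}.
\]

Next we prove (iii). Fix an integer $\nu\ge\max\{k+1,\,1/|\alpha-\alpha_*|\}$. For even $J$, take $e_j=2\nu-1$ if $j\le J/2$ and $e_j=2\nu+1$ otherwise. Then $E_j-2\nu j=-\min\{j,J-j\}$ and $n+k\ge3$, so $\beta\le3$. Put $u_j:=s_j^\alpha/\tau_j$. The second condition in \eqref{conditions} follows from
\begin{equation}\label{second}
\Lambda(3\sigma)^\alpha\sum_{j=1}^Ju_j\le\kappa.
\end{equation}
Moreover $u_0=1$ and $\log_2(u_j/u_{j-1})=n\big(2\nu(\alpha_*-\alpha)\pm\alpha\big)$.

If $\alpha>\alpha_*$, then $u_j\le u_{j-1}/2$, so $\sum_{j\ge1}u_j\le1$. Thus \eqref{second} holds with $\sigma:=\frac13(\kappa/\Lambda)^{1/\alpha}$. Taking the largest even $J$ with $\eps\le\kappa\sigma2^{-2n\nu J}$, we get $b^{nJ}\ge c_0\eps^{-(n+k)/2}$.

If $\alpha<\alpha_*$, then $u_j\ge2u_{j-1}$, so $\sum_ju_j\le2u_J$. Take the largest even $J$ with
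\[
2\Lambda(3\eps/\kappa)^\alpha\le\kappa\,b^{-J},
\]
and put $\sigma:=\eps/(\kappa s_J)$. We have $\sigma\le1$, because $\eps/\kappa\le\tau_J^{1/\alpha}\le\tau_J^{1/\alpha_*}=s_J$. The first condition in \eqref{conditions} holds by the choice of $\sigma$, and \eqref{second} holds by the choice of $J$. Finally, $b^{nJ}\ge c_0\eps^{-\alpha n}$.
\end{proof}

\begin{remark}
\begin{enumerate}[label=\textup{(\alph*)}]
\item The lower bounds use \eqref{approx} only for $|p|\le1$, and they use no regularity of the $\ell_i$. They apply to all finite systems, and not only to those extracted from an exact representation.
\item For $g\in\mathscr G$, the map $Q(x):=\frac12\{(v,\eta)\mid v\in\B,\ g(x,v)\le\eta\le1\}$ is $1$-Lipschitz with values in $\mathscr K_1$, and $H_g(x,\cdot)=2h_{Q(x)}$. So Theorem \ref{param}-(ii) is sharp to the same extent as Theorem \ref{main}.
\item We do not know whether a logarithmic correction actually occurs when $k<n$ and $\alpha=\alpha_*$.
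\end{enumerate}
\end{remark}

\section{Hamilton-Jacobi-Bellman equations on infinite horizon}

\subsection{Weak solutions and finite subsystems}

In this section $k=n$. Define
\begin{equation}\label{value}
V(t,x):=\inf\Big\{\int_t^{+\infty}H^*(s,\xi(s),\xi'(s))\,ds\ \Big|\ \xi(t)=x,\ \xi(\cdot)\subset\Omega\Big\},
\end{equation}
where $\xi$ is locally absolutely continuous. This is the function with which the weak solutions of \eqref{HJB} are identified in \cite[Section 5]{basco} (see also \cite{BF,MP}). We use only the formula \eqref{value}.

\begin{definition}
A \emph{subsystem of $H$ with $N$ controls} is a family $\phi_i=(f_i,\ell_i)$, $1\le i\le N$, of maps measurable in $t$ and continuous in $x$, with $\phi_i(t,x)\in Ep(t,x)$. Its value function $V_N(t,x)$ is the infimum of $\int_t^{+\infty}\ell_{i(s)}(s,\xi(s))\,ds$ over all measurable $i(\cdot)$ and all solutions of $\xi'(s)=f_{i(s)}(s,\xi(s))$, $\xi(t)=x$, that remain in $\Omega$. As usual, $\inf\emptyset=+\infty$.
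\end{definition}

Any $N$ controls of a representation \eqref{rep}, measurable in $t$ and continuous in $x$, form a subsystem. Clearly $V\le V_N$.

We now describe the example. Let $\Sigma\subset\R^n$ be a regular simplex with $2\B\subset\Sigma\subset2n\B$. For $x\in\B$ put $a(x):=-x/\sqrt{|x|}$, with $a(0):=0$, and
\begin{equation}\label{H0}
H_0(x,p):=\max\Big\{\ps p{a(x)},\ \max_{v\in\Sigma}\ps pv-|x|\Big\}.
\end{equation}
Extend $a$ and $H_0$ to $x\in\R^n$ by composing them with the projection onto $\B$. For $\chi\in\{0,1\}$ let
\[
H^\chi(t,x,p):=H_0(x,p)\quad\text{if }t\le1,\qquad H^\chi(t,x,p):=\chi\max_{v\in\Sigma}\ps pv\quad\text{if }t>1.
\]

\begin{theorem}\label{solutions}
\begin{enumerate}
\item Assume \textup{H.1-3} with $c$ integrable on $\R^+$, and let $\Omega=\R^n$. For every $N\ge N_0(n)$ there is a subsystem with $N$ controls, $Cc(t)$-Lipschitz in $x$, such that
\[
0\le V_N-V\le C_1N^{-1/n}\quad\text{on }\R^+\times\R^n,
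\]
where $C_1$ depends only on $n$ and $\|c\|_{L^1}$.
\item Let $H=H^\chi$, and let $\Omega=\R^n$ or $\Omega=\B$. Then $V\equiv0$ on $\R^+\times\Omega$. For every measurable $\Lambda:[0,1]\to\R^+$ there is $c_1>0$ such that
\[
\sup_{[0,1]\times\B}V_N\ge c_1N^{-1/n}
\]
for all $N\ge1$ and all subsystems with $N$ controls whose maps $f_i(t,\cdot)$, $t\le1$, are $\Lambda(t)$-Lipschitz on $\B$.
\item Let $U$ be a compact metric space and $H_0(x,p)=\max_{u\in U}\{\ps p{f(x,u)}-\ell(x,u)\}$, with $f$ Lipschitz and $\ell$ continuous on $\B\times U$. Then $U$ has Hausdorff dimension at least $n$.
\end{enumerate}
\end{theorem}

The proof is given in Section \ref{last}.

\begin{remark}
\begin{enumerate}[label=\textup{(\alph*)}]
\item By Lemma \ref{example} below, $H^0$ satisfies the assumptions of (i). So the exponent $1/n$ is optimal. By (iii), so is the dimension of the control set in Proposition \ref{upper}-(i).
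\item The Hamiltonian $H^1$ with $\Omega=\B$ satisfies H.2.1-6 and the outward pointing condition O.P.C. of \cite{basco}. Indeed $D(t,y)=\Sigma$, and near the unit sphere the velocity $w=2y/|y|$ has the property required in O.P.C. So the lower bound also occurs under state constraints, within the assumptions of \cite[Theorem 5.1]{basco}.
\end{enumerate}
\end{remark}

\subsection{Properties of the example}

\begin{lemma}\label{example}
\begin{enumerate}
\item $H_0(\cdot,p)$ is $1$-Lipschitz for every $p$.
\item For $x\in\B$ we have $\dom H_0^*(x,\cdot)=\Sigma$, $H_0^*(x,a(x))=0$, and
\[
\frac{|x|\,|v-a(x)|}{2n+1}\le H_0^*(x,v)\le1\qquad\forall v\in\Sigma.
\]
\item If $0<r\le1$, then $\ps{a(x)-a(y)}{x-y}\le-|x-y|^2/(2\sqrt r)$ for all $x,y\in B(0,r)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $x\in\B$. The first term in \eqref{H0} is at most $|p|$, and the second is at least $2|p|-|x|$. So $H_0$ equals the second term where $|x|\le|p|$. Where $|x|>|p|$, the gradient of the first term has norm at most $|p|/\sqrt{|x|}\le1$. This gives (i).

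The function $H_0^*(x,\cdot)$ is the largest convex function that is at most $0$ at $a(x)$ and at most $|x|$ at the vertices of $\Sigma$. The left-hand side in (ii) is one such function of $v$, and (ii) follows.

Finally, on $\B$ the field $-a$ is the gradient of the $C^1$ function $\frac23|x|^{3/2}$. Away from the origin, the Hessian of this function is at least $\frac12|x|^{-1/2}$ times the identity. This gives (iii).
\end{proof}

\subsection{Proof of Theorem \ref{solutions}}\label{last}

\begin{proof}[Proof of \textup{(i)}]
Take the subsystem of Proposition \ref{upper}-(ii), with $\omega=\omega_1$ and $\eps=CN^{-1/n}$. Let $\xi$ be a trajectory of finite cost starting from $(t,x)$, and put $\gamma(s):=(\xi'(s),H^*(s,\xi(s),\xi'(s)))\in Gr(s,\xi(s))$. By the measurable selection theorem, there are measurable convex weights $\lambda_i(s)$ such that
\[
\Big|\gamma(s)-\sum_i\lambda_i(s)\phi_i(s,\xi(s))\Big|\le\eps c(s)\quad\text{a.e.}
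\]
Divide $[t,+\infty)$ into finitely many intervals, on each of which the integral of $c$ is at most $\eps$. By Lyapunov's convexity theorem, there is a measurable $i(\cdot)$ such that $\phi_{i(s)}(s,\xi(s))$ and $\sum_i\lambda_i(s)\phi_i(s,\xi(s))$ have the same integral on each interval. Since $|\phi_i|\le2c$,
\[
\Big|\int_t^{t'}\big(\phi_{i(s)}(s,\xi(s))-\gamma(s)\big)\,ds\Big|\le\eps\,(4+\|c\|_{L^1})\qquad\forall t'\ge t.
\]
Let $\zeta$ solve $\zeta'(s)=f_{i(s)}(s,\zeta(s))$, $\zeta(t)=x$. The first $n$ components of this estimate and Gronwall's lemma give $\sup|\zeta-\xi|\le C'\eps$, with $C'$ depending only on $n$ and $\|c\|_{L^1}$. By the last component and the Lipschitz continuity of the $\ell_i$, the cost of $(\zeta,i)$ exceeds that of $\xi$ by at most $\eps(4+\|c\|_{L^1}+CC'\|c\|_{L^1})$. Taking the infimum over $\xi$, we obtain (i).
\end{proof}

\begin{proof}[Proof of \textup{(ii)}]
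We have $H^*\ge0$. A trajectory that follows $\xi'=a(\xi)$ up to time $1$, and rests afterwards, stays in $\Omega$ and costs nothing. So $V\equiv0$.

Choose $\Lambda_1\ge0$ such that $\{t\in[0,1/2]\mid\Lambda(t)\le\Lambda_1\}$ has positive measure, and put $r:=(2\Lambda_1+2)^{-2}$. Choose an interval $I=[t_0,t_0+\sqrt r/4]\subset[0,1]$ for which $E:=\{t\in I\mid\Lambda(t)\le\Lambda_1\}$ has positive measure. These choices depend only on the function $\Lambda$.

\textsc{Step 1}: The function
\[
\psi(t,y):=\min_{|z|\le r}\Big\{|y-z|+\min_i|f_i(t,z)-a(z)|\Big\}
\]
is measurable in $t$ and continuous in $y$. Let $t\in E$. By Lemma \ref{example}-(iii), each map $F_i:=f_i(t,\cdot)-a$ satisfies $|F_i(z)-F_i(z')|\ge|z-z'|$ on $B(0,r)$. So, for any $\delta>0$, the set $\{z\in B(0,r)\mid|F_i(z)|\le\delta\}$ has diameter at most $2\delta$. Hence $\{\psi(t,\cdot)\le\delta\}$ is covered by $N$ balls of radius $3\delta$.

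Let $A:=\{r/4\le|x|\le3r/4\}$. For $x\in A$ and $t\in I$, the solution of $\xi'=a(\xi)$, $\xi(t_0)=x$, is
\[
X_t(x)=\Big(1-\frac{t-t_0}{2\sqrt{|x|}}\Big)^2x.
\]
The expression in parentheses lies in $[3/4,1]$. So $r/8\le|X_t(x)|\le3r/4$, and $X_t$ is injective on $A$ with Jacobian at least $2^{-n}$. Define $\delta$ by $2^nN\mu(B(0,3\delta))=\mu(A)/2$. Then $\delta\ge rN^{-1/n}/C$. For each $t\in E$, we have $\psi(t,X_t(x))>\delta$ on at least half of $A$. By Fubini's theorem, there is $x\in A$ with
\begin{equation}\label{badpoint}
\int_E\psi(t,X_t(x))\,dt\ge\delta\mu(E)/2.
\end{equation}

\textsc{Step 2}: Consider a trajectory $\xi$ of the subsystem starting from $(t_0,x)$, with control $i(\cdot)$ and cost $\mathcal J$. Put $K:=16(2n+1)/r$ and $e(t):=|\xi'(t)-a(\xi(t))|$, and assume that $K\mathcal J<r/16$.

As long as $t\in I$ and $|\xi(t)-X_t(x)|\le r/16$, we have $r/16\le|\xi(t)|\le r$. Lemma \ref{example}-(ii) then gives $e(t)\le K\ell_{i(t)}(t,\xi(t))$. Since all running costs are non-negative, Lemma \ref{example}-(iii) yields
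\[
|\xi(t)-X_t(x)|\le\int_{t_0}^te(s)\,ds\le K\mathcal J<r/16.
\]
By continuity, these inequalities hold on the whole of $I$. Taking $z=\xi(t)$ in the definition of $\psi$, we get $\psi(t,X_t(x))\le K\mathcal J+e(t)$ for a.e.\ $t\in I$. So the left-hand side of \eqref{badpoint} is at most $2K\mathcal J$. We conclude that
\[
V_N(t_0,x)\ge\min\Big\{\frac r{16K},\ \frac{\delta\mu(E)}{4K}\Big\}\ge c_1N^{-1/n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of \textup{(iii)}]
Let $d_U$ be the metric of $U$, let $\Lambda_1$ be a Lipschitz constant of $f$, and put $r:=(2\Lambda_1+2)^{-2}$. For $0<|x|\le r$ we have $H_0(x,p)=\ps p{a(x)}$ when $p$ is near $0$. So a control $u_x$ attaining the maximum at $p=0$ satisfies $f(x,u_x)=a(x)$. By Lemma \ref{example}-(iii),
\[
(\Lambda_1+1)|x-y|\le|a(x)-a(y)|\le\Lambda_1\big(|x-y|+d_U(u_x,u_y)\big).
\]
Thus $u_x\mapsto x$ is a well defined Lipschitz map from a subset of $U$ onto $B(0,r)\setminus\{0\}$. Lipschitz maps do not increase the Hausdorff dimension, and the proof is complete.
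\end{proof}

\end{document}
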